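\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rh}{\widehat{\R}}
\newcommand{\Ch}{\widehat{\C}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sA}{\mathsf{A}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\epsilon}{\varepsilon}

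\title{Characterization of Scaled Relative Graphs\\ through Graphical Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a regularity hypothesis, the inequality $\langle u,v\rangle\ge\kappa\|u\|^2$ passes from the tangent vectors $(u,v)$ of the graph of a mapping to its secants. We ask which other homogeneous conditions on $\|u\|$, $\|v\|$ and $\langle u,v\rangle$ do so. Such a condition excludes a region of the Riemann sphere from the scaled relative graph. We prove that, in every Hilbert space of dimension at least two, no convexity is needed: it suffices that the excluded region be open and connected and contain one real point at which the resolvent is Lipschitz. A coderivative criterion is also obtained. For Lipschitz mappings of $\R^n$, $n\ge2$, we show that the whole boundary of the closed scaled relative graph is produced by limiting Jacobians.

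\medskip\noindent
\textbf{Keywords} Variational analysis $\cdot$ Graphical derivative $\cdot$ Scaled relative graph $\cdot$ Local monotonicity $\cdot$ Differential inclusions

\noindent
\textbf{Mathematics Subject Classification} 49J52 $\cdot$ 49J53 $\cdot$ 47H05 $\cdot$ 47H11
\end{abstract}

\section{Introduction}

Many classes of operators on a Hilbert space are defined by an inequality imposed on every secant $(u,v)=(x-x',y-y')$ of the graph. Monotone, cocoercive and averaged operators are examples. When the inequality is homogeneous and involves only $\|u\|$, $\|v\|$ and $\langle u,v\rangle$, it restricts the complex numbers
\[
\frac{\|v\|}{\|u\|}\,e^{\pm i\angle(u,v)},
\]
which we call the \emph{slopes} of $(u,v)$. The slopes of all secants form the \emph{scaled relative graph} of Ryu, Hannah and Yin \cite{RHY}. It is used in the analysis of splitting algorithms and of feedback systems \cite{CFS,CKFS}, where nonconvex regions occur naturally.

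Generalized differentiation replaces such two-point conditions by infinitesimal ones. Garrido \cite[Theorem 3.2]{G} proved that $F$ is strongly locally maximal monotone with modulus $\kappa$ if and only if its graphical derivative satisfies $\langle u,v\rangle\ge\kappa\|u\|^2$ near the reference point and $F$ is either locally maximal hypomonotone or strongly metrically regular. His proof integrates along segments, using the convexity of this inequality in $u$. This raises two questions. Which other conditions on slopes does the graphical derivative detect? And what do the two side conditions have in common?

We show that connectedness answers both. Let the dimension be at least two, and let $\Omega$ be a connected open subset of the Riemann sphere that contains no slope of a tangent vector. If $(F-\lambda\Id)^{-1}$ is single-valued and Lipschitz for one real $\lambda\in\Omega$, then $\Omega$ contains no slope of a secant (Theorems \ref{main} and \ref{exact} give the global and local statements). Garrido's theorem is the case $\Omega=\{\Re z<\kappa\}$, and his side conditions are two choices of $\lambda$. In particular, the closed scaled relative graph of a Lipschitz mapping and the closed set of its tangent slopes coincide once their holes are filled. In $\R^n$, Jacobians outside any null set suffice (Theorem \ref{jac}). These statements fail in dimension one. They also fail for mappings defined only on a convex set, so integration along the segment $[x,x']$ cannot prove them.

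The criteria for monotonicity and convexity that we know of, whether by graphical derivatives \cite{CHN,G,Gf,Ph,PR} or by coderivatives \cite{KKMP,MN}, concern half-planes. The closest work on a nonconvex condition is that of Kovalev and Onninen \cite{KO}. They prove invertibility theorems for mappings whose Jacobians have no slopes in a sector around the negative axis, and they note that this condition cannot be integrated on convex domains. Following Kirchheim and Sz\'ekelyhidi \cite{KS}, who work in the plane, they deform the mapping by linear maps. Related continuation arguments appear in \cite{CKFS} and in \cite{G}. Our Lemma \ref{inf} applies this idea with complex structures, and it would work equally in even dimensions. Odd-dimensional spaces have no complex structure. We therefore treat finite dimensions through Borsuk's theorem on the complement of a complex quadric, which also controls the boundaries of the holes.

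Section 2 contains notation and auxiliary lemmas. Section 3 proves the characterizations by graphical derivatives and coderivatives, with examples on the role of the hypotheses. Section 4 treats Jacobians, and Section 5 lists some remaining questions.

\section{Preliminaries and Auxiliary Results}

Throughout, $\H$ is a real Hilbert space with $\dim\H\ge2$. We write $\mathbb B_r(a)$ for open balls and $\mathbb B$ for the closed unit ball. Put $\Ch=\C\cup\{\infty\}$ and $\Rh=\R\cup\{\infty\}$. A \emph{domain} is a connected open subset of $\Ch$. Closures and boundaries of sets of slopes are taken in $\Ch$. For $\lambda\in\C$, $d(\lambda;K)$ is the Euclidean distance from $\lambda$ to $K\cap\C$.

Let $F\colon\H\tto\H$ have nonempty graph $M$, and let $p=(x,y)\in M$. The graphical derivative $DF(p)$ and the strict graphical derivative $D_*F(p)$ have as graphs the contingent and the paratingent cone to $M$ at $p$. The regular coderivative is defined by
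\begin{equation}\label{cod}
w'\in\widehat D^*F(p)(w)\iff \langle w',x'-x\rangle-\langle w,y'-y\rangle\le o(\|p'-p\|)\quad\text{for }p'=(x',y')\in M.
\end{equation}
The mapping $F$ is \emph{strongly metrically regular} at $p$ if $F^{-1}$ has a single-valued Lipschitz localization around $(y,x)$. We use the following known facts.
\begin{enumerate}
\item[(F1)] If that localization is $\ell$-Lipschitz and $B$ is linear with $\ell\|B\|<1$, then $F+B$ is strongly metrically regular at $(x,y+Bx)$ \cite[Theorem 5F.1]{DR}.
\item[(F2)] If $M$ is locally closed at $p$, and there is $c>0$ with $\|w'\|\ge c\|w\|$ whenever $w'\in\widehat D^*F(p')(w)$ and $p'\in M$ is near $p$, then $F$ is metrically regular around $p$ \cite[Theorem 4.5]{Mo}.
\item[(F3)] (Stegall) If $\varphi$ is continuous and bounded on a nonempty closed bounded subset of a Hilbert space, then $\varphi-\langle e,\cdot\rangle$ attains its minimum there for a dense set of $e$ \cite[Chapter 1, Theorem 4.1]{CLSW}.
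\end{enumerate}

\begin{definition}
The set of \emph{slopes} of a nonzero $(u,v)\in\H\times\H$ is
\[
\zeta(u,v)=\Big\{\frac{\langle u,v\rangle\pm i\|u\wedge v\|}{\|u\|^2}\Big\}\ \text{ if }u\ne0,\qquad \zeta(0,v)=\{\infty\},
\]
where $\|u\wedge v\|^2=\|u\|^2\|v\|^2-\langle u,v\rangle^2$. For $K\subset\H\times\H$, $\zeta(K)$ is the set of slopes of the nonzero elements of $K$. For an open $W\subset\H\times\H$, the secant, tangent and normal slope sets are
\begin{gather*}
\sS(W)=\overline{\zeta\big((M\cap W)-(M\cap W)\big)},\\
\sT(W)=\overline{\bigcup_{p\in M\cap W}\zeta(\gph DF(p))},\qquad
\sN(W)=\overline{\bigcup_{p\in M\cap W}\zeta(\gph\widehat D^*F(p))}.
\end{gather*}
\end{definition}

We treat two settings at once. In the \emph{global} setting, the only \emph{window} is $W=\H\times\H$. In the \emph{local} setting, a point $\bar p\in M$ is fixed and the windows are its open neighborhoods. We let $\sS,\sT,\sN$ be the intersections of $\sS(W),\sT(W),\sN(W)$ over all windows. These sets are compact and symmetric about $\R$. A compact set that misses $\sS$ misses $\sS(W)$ for some window, and likewise for $\sT$ and $\sN$. Clearly $\sT(W)\subset\sS(W)$. Globally, $\sS$ is the closure of the scaled relative graph. Locally and in finite dimensions, $\sS=\zeta(\gph D_*F(\bar p))$.

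We say that \emph{$M$ is closed} if $M\cap W$ is closed in $W$ for some window $W$. When $\H=\R^n$, we say that \emph{$M$ is a manifold} if, in addition, $M\cap W$ is a topological $n$-manifold without boundary.

\begin{definition}
A number $\lambda\in\R$ is \emph{regular at} $(x,y)\in M$ if $F-\lambda\Id$ is strongly metrically regular at $(x,y-\lambda x)$. The point $\infty$ is regular at $(x,y)$ if $F^{-1}$ is strongly metrically regular at $(y,x)$. In the local setting, \emph{regular} means regular at $\bar p$. In the global setting, it means that $(F-\lambda\Id)^{-1}$, or $F$ if $\lambda=\infty$, is single-valued and Lipschitz on all of $\H$.
\end{definition}

If $\lambda$ is regular, then $\lambda\notin\sS$ and $\lambda$ is regular at every point of $M$ in some window. Moreover, $M$ is then closed, and it is a manifold when $\H=\R^n$.

\begin{remark}\label{mob}
Replacing $F$ by $F^{-1}$, $F+c\Id$ or $cF$, with real $c\neq0$, moves $M$ by a linear isomorphism. By the definitions, the slope sets and the regular points are then transformed by $1/z$, $z+c$ or $cz$, respectively. Thus any real M\"obius transformation may be applied to our statements.
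\end{remark}

For $\lambda=a+ib$ and a skew-adjoint operator $J$ with $\|J\|\le1$, put $\lambda_J=a\Id+bJ$ and define nonnegative functions by
\begin{align*}
\delta_\lambda(u,v)^2&=\|v-au\|^2+b^2\|u\|^2-2|b|\,\|u\wedge v\|,\\
\delta_{\lambda,J}(u,v)^2&=\|v-au\|^2+b^2\|u\|^2-2b\langle v,Ju\rangle .
\end{align*}
A \emph{complex structure} on a closed subspace is a skew-adjoint $J$ with $J^2=-\Id$ there. We extend it by zero on the orthogonal complement. A plane has two complex structures, the quarter turns.

\begin{lemma}\label{delta}
The following hold.
\begin{enumerate}
\item[(a)] $\delta_\lambda(u,v)=\|u\|\,d(\lambda;\zeta(u,v))$ if $u\ne0$, and always $\big|\delta_\lambda(u,v)-\|v\|\big|\le|\lambda|\,\|u\|$.
\item[(b)] $\delta_\lambda\le\delta_{\lambda,J}$. Equality holds at $(u,v)$ for a suitable complex structure on any plane containing $u$ and $v$.
\item[(c)] If $J$ is a complex structure on a subspace containing $u$ and $v$, then $\delta_{\lambda,J}(u,v)=\|v-\lambda_Ju\|$.
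\end{enumerate}
\end{lemma}
\begin{proof}
The identities follow by expanding squares. The inequality in (a) holds because the slopes have modulus $\|v\|/\|u\|$. Since $Ju\perp u$, we have $|\langle v,Ju\rangle|\le\|u\wedge v\|$. The two quarter turns give $\langle v,Ju\rangle=\pm\|u\wedge v\|$, which proves (b).
\end{proof}

In particular, if $\lambda\in\C$ is a slope of $(w,w')$, then $w'=\bar\lambda_Jw$ for a complex structure $J$ on some plane containing $w$ and $w'$.

On $\C^n$ consider the quadratic form $Q(z)=z\cdot z=\sum z_j^2$. Given an orthonormal basis of $\R^n$ and real $\theta_1,\theta_2$, we call
\[
\alpha=e^{i\theta_1}\frac{z_1+iz_2}{\sqrt2},\qquad \beta=e^{i\theta_2}\frac{z_1-iz_2}{\sqrt2},\qquad \gamma=e^{i(\theta_1+\theta_2)/2}(z_3,\dots,z_n)
\]
\emph{null coordinates}. They satisfy
\[
\|z\|^2=|\alpha|^2+|\beta|^2+\|\gamma\|^2,\qquad e^{i(\theta_1+\theta_2)}Q(z)=2\alpha\beta+\gamma\cdot\gamma .
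\]
The next lemma rests on Borsuk's theorem that an odd self-map of a sphere has odd degree.

\begin{lemma}\label{borsuk}
Let $n\ge2$, and let $g\colon S^{n-1}\to\{Q\ne0\}$ be homotopic within $\{Q\ne0\}$ to an odd map. Then, in any null coordinates, $g$ takes a value at which $\alpha$ is real and negative and $|Q|\le2|\alpha\beta|$.
\end{lemma}
\begin{proof}
Let $g_t$ be the homotopy, with $g_0$ odd and $g_1=g$. If $n=2$, then $|Q|=2|\alpha\beta|$. Thus $\alpha\circ g_t$ never vanishes, and $\alpha\circ g$ has odd winding number, so it meets the negative axis.

Let $n\ge3$ and $P=2\alpha\beta+\gamma\cdot\gamma$. Since $S^{n-1}\times[0,1]$ is simply connected, $P\circ g_t$ has a continuous logarithm $\ell_t$. The function $\ell_0(\sigma)-\ell_0(-\sigma)$ is continuous, odd and $2\pi i\mathbb Z$-valued, so it vanishes. Define
\[
\Psi_t=\big(\alpha\circ g_t,\ \Re(e^{-\ell_t/2}\,\gamma\circ g_t)\big)\colon S^{n-1}\to\C\times\R^{n-2}.
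\]
Where $\alpha=0$, the vector $\tilde\gamma=e^{-\ell_t/2}\gamma$ satisfies $\tilde\gamma\cdot\tilde\gamma=1$, so its real part is nonzero. Hence $\Psi_t$ never vanishes. As $\Psi_0$ is odd, $\Psi_1/\|\Psi_1\|$ has odd degree and is onto. So at some point $\alpha<0$ and $\Re\tilde\gamma=0$. There $\gamma\cdot\gamma=-\|\tilde\gamma\|^2P$, and therefore $2\alpha\beta=(1+\|\tilde\gamma\|^2)P$.
\end{proof}

\section{Characterization of Scaled Relative Graphs}

We pass from tangents to secants by way of normals. The first lemma says that a disc free of normal slopes is free of secant slopes as soon as its center is.

\begin{lemma}\label{disc}
Given $c,\varrho>0$, there is $\theta\in\,]0,1[$ with the following property. Let $W=\mathbb B_R(\bar p)$ with $R\in\,]0,\infty]$, and let $M\cap W$ be closed in $W$. If $|\lambda|\le\varrho$, $d(\lambda;\sS(W))\ge c$ and $d(\lambda;\sN(W))\ge r$, then
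\[
d\big(\lambda;\sS(\mathbb B_{\theta R}(\bar p))\big)\ge r .
\]
\end{lemma}
\begin{proof}
By Lemma \ref{delta}(a), there is $C\ge1$, depending only on $c$ and $\varrho$, such that
\[
C^{-1}\|p-p'\|\le\delta_\lambda(p-p')\le C\|p-p'\|\qquad\text{for all }p,p'\in M\cap W.
\]
Put $\theta=1/(4C^2+2)$. If the conclusion fails, there are $s<r$ and $p_j=(x_j,y_j)\in M\cap\mathbb B_{\theta R}(\bar p)$, $j=0,1$, with
\[
0<L:=\delta_\lambda(p_1-p_0)<s\|x_1-x_0\|.
\]
The set $X=\{p\in M\cap W:\delta_\lambda(p-p_0)\le2L\}$ lies within distance $2CL\le4C^2\theta R$ of $p_0$. By the choice of $\theta$, it is bounded and closed in $\H\times\H$. Let $\psi(t)=t+k\max\{t-L,0\}^2$, with $k>0$ so large that $\psi(2L)>2sCL$, and define
\[
\varphi(p)=\psi(\delta_\lambda(p-p_0))-s\|x-x_0\|,\qquad p=(x,y)\in X.
\]
We have $\varphi(p_1)<0$. By (F3), there are arbitrarily small $e=(e',e'')$ such that $\varphi-\langle e,\cdot\rangle$ attains its minimum on $X$ at a point $p$ with $\varphi(p)<0$. Write $p-p_0=(u,v)$. Then $u\ne0$ and $0<\delta_\lambda(u,v)<2L$, so $p$ is a local minimizer on $M$.

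Choose a complex structure $J$ on a plane containing $u,v$ with $\delta_{\lambda,J}(u,v)=\delta_\lambda(u,v)$. Since $\psi$ is increasing, $p$ remains a local minimizer when $\delta_\lambda$ is replaced by its majorant $\delta_{\lambda,J}$. The latter is smooth near $(u,v)$, and its gradient there is $(-\bar\lambda_Jw,w)$, where
\[
w=\frac{v-\lambda_Ju}{\|v-\lambda_Ju\|}.
\]
With $m=\psi'(\delta_\lambda(u,v))\ge1$, the first-order optimality condition reads
\[
\Big(w-\frac{e''}{m},\ \bar\lambda_Jw+\frac sm\frac u{\|u\|}+\frac{e'}m\Big)\in\gph\widehat D^*F(p).
\]
Without the terms in $e$, this pair has a unit first component and $\delta_\lambda=\delta_{\bar\lambda}\le s$, by Lemma \ref{delta}. The function $\delta_\lambda$ is uniformly continuous on bounded sets. Letting $e\to0$, we get $d(\lambda;\sN(W))\le s<r$, a contradiction.
\end{proof}

The next two lemmas pass from tangents to normals.

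\begin{lemma}\label{fin}
Let $\H=\R^n$, let $W$ be open, and let $M\cap W$ be a topological $n$-manifold. If a domain $\Omega$ misses $\sT(W)$ and is not contained in $\sS(W)$, then it misses $\sN(W)$.
\end{lemma}
\begin{proof}
Suppose that $\lambda_1\in\Omega$ is a slope of $(w,w')\in\gph\widehat D^*F(p)$, where $p\in M\cap W$. By Remark \ref{mob}, we may assume that $\lambda_1=a+ib$ is finite, and then that $\|w\|=1$. Take $\lambda_0\in(\Omega\cap\C)\setminus\sS(W)$ and a path $(\lambda_t)_{t\in[0,1]}$ from $\lambda_0$ to $\lambda_1$ in $\Omega\cap\C$.

Put $z_\lambda(u,v)=v-\lambda u\in\C^n$. For $(u,v)\neq0$, the number
\[
Q(z_\lambda(u,v))=\|v\|^2-2\lambda\langle u,v\rangle+\lambda^2\|u\|^2
\]
vanishes exactly when $\lambda\in\zeta(u,v)$. No $\lambda_t$ is a slope of a tangent vector at $p$. By compactness, there is $c>0$ such that
\begin{equation}\label{nonnull}
|Q(z_{\lambda_t}(p'-p))|\ge c\|p'-p\|^2\qquad\text{for all }t\text{ and all }p'\in M\text{ near }p.
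\end{equation}
Choose an orthonormal basis with $e_1=w$ and $w'=ae_1-be_2$, and use null coordinates with $\theta_1=\theta_2=0$. Then
\[
\sqrt2\,\Re\alpha(z_{\lambda_1}(u,v))=\langle w,v\rangle-\langle w',u\rangle .
\]
Fix $\epsilon>0$ with $4\epsilon(1+|\lambda_1|)+4\epsilon^2<c$. By \eqref{cod},
\begin{equation}\label{half}
\sqrt2\,\Re\alpha(z_{\lambda_1}(p'-p))\ge-\epsilon\|p'-p\|\qquad\text{for all }p'\in M\text{ near }p.
\end{equation}
Let $h\colon\mathbb B\to M\cap W$ be a continuous injection with $h(0)=p$, on whose image \eqref{nonnull} and \eqref{half} hold. For $\sigma\in S^{n-1}$ and $t\in[0,1]$, concatenate the homotopies
\begin{gather*}
z_{\lambda_0}\big(h(\sigma)-h((t-1)\sigma)\big),\qquad z_{\lambda_t}(h(\sigma)-p),\\
z_{\lambda_1}(h(\sigma)-p)+2\epsilon t\|h(\sigma)-p\|e_1 .
\end{gather*}
All three stay in $\{Q\ne0\}$: the first because $\lambda_0\notin\sS(W)$, the others by \eqref{nonnull} and the choice of $\epsilon$. The initial map is odd. By \eqref{half}, the final map has $\Re\alpha>0$ everywhere. This contradicts Lemma \ref{borsuk}.
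\end{proof}

\begin{lemma}\label{inf}
Let $\H$ be infinite-dimensional and let $W$ be open. If a domain $\Omega$ misses $\sT(W)$ and contains a point of $\Rh$ that is regular at every point of $M\cap W$, then $\Omega$ misses $\sN(W)$.
\end{lemma}
\begin{proof}
We may assume that the regular point is $\infty$. Fix $p=(x,y)\in M\cap W$. Near $p$, the set $M$ is the graph of a Lipschitz function defined around $x$.

\smallskip\noindent
\emph{\textbf{Claim}: For every complex structure $J$ on $\H$ and every $\lambda\in\Omega\cap\C$, the mapping $F-\lambda_J$ is strongly metrically regular at $(x,y-\lambda_Jx)$.}

\noindent\emph{Proof of Claim:} Fix $J$, and let $\Omega_J$ be the set of $\lambda\in\Omega\cap\C$ with this property. Since $\|\lambda_J^{-1}\|=1/|\lambda|$, the contraction principle shows that $\Omega_J$ contains all $\lambda$ of large modulus.

Let $\lambda\in\Omega_J$, and suppose that the open disc of center $\lambda$ and radius $r$ lies in $\Omega$. Let $\vartheta$ be the Lipschitz localization of $(F-\lambda_J)^{-1}$ on a small ball, and let $z(t)$ be a segment in that ball. The curve $(\vartheta(z(t)),z(t)+\lambda_J\vartheta(z(t)))$ is Lipschitz and lies in $M\cap W$. Its derivative $(u,v)$ exists a.e.\ and is tangent to $M$. By Lemma \ref{delta},
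\[
\|z'(t)\|=\|v-\lambda_Ju\|\ge\delta_\lambda(u,v)\ge r\|u\|.
\]
Integrating as in \cite[Lemma 3.1]{G}, we find that $\vartheta$ is $1/r$-Lipschitz. Since $\|\lambda_J-\mu_J\|=|\lambda-\mu|$, (F1) shows that the whole disc lies in $\Omega_J$. Thus $\Omega_J$ is open and closed in the connected set $\Omega\cap\C$, and the claim follows.

\smallskip
Now suppose that $\lambda\in\Omega$ is a slope of $(w,w')\in\gph\widehat D^*F(p)$. By \eqref{cod} and the Lipschitz property, $w=0$ would force $w'=0$. So $w\ne0$ and $\lambda$ is finite. We have $w'=\bar\lambda_Jw$ for a complex structure $J$ on a plane, and $J$ extends to a complex structure on $\H$ because $\H$ is infinite-dimensional. Then \eqref{cod} becomes
\[
\big\langle w,(y'-\lambda_Jx')-(y-\lambda_Jx)\big\rangle\ge-o(\|p'-p\|).
\]
By the claim, for small $t>0$ there is $p'\in M$ with $\|p'-p\|=O(t)$ for which the second factor equals $-tw$. This forces $w=0$, a contradiction.
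\end{proof}

\begin{proposition}\label{bdry}
In either setting, $\bd\sS\subset\sN$ if $M$ is closed, and $\bd\sS\subset\sT$ if $\H=\R^n$ and $M$ is a manifold.
\end{proposition}
\begin{proof}
Suppose that $M$ is closed and $\mu\in\bd\sS\setminus\sN$. We may assume that $\mu$ is finite. Choose a window $W$ and $r>0$ with $d(\mu;\sN(W))\ge2r$, and then $\lambda\notin\sS$ with $|\lambda-\mu|<r$. In the local setting, shrink $W$ to a ball in which $M$ is closed and for which $\lambda\notin\sS(W)$. Lemma \ref{disc} gives $d(\lambda;\sS)\ge r$, contradicting $\mu\in\sS$.

Suppose that $M$ is a manifold and $\mu\in\bd\sS\setminus\sT$. For a suitable window, a small disc about $\mu$ satisfies the hypotheses of Lemma \ref{fin}. Hence $\mu\notin\sN$, contradicting the first part.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $F\colon\H\tto\H$, where $\dim\H\ge2$, and let $\Omega$ be a domain that meets $\Rh$. In either setting, the following assertions are equivalent.
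\begin{enumerate}
\item[(a)] $\Omega\cap\sS=\emptyset$, and every point of $\Omega\cap\Rh$ is regular.
\item[(b)] $\Omega\cap\sT=\emptyset$, and some point of $\Omega\cap\Rh$ is regular.
\item[(c)] $\Omega\cap\sN=\emptyset$, $\Omega\not\subset\sS$, and $M$ is closed.
\end{enumerate}
When $\H=\R^n$, they are also equivalent to
\begin{enumerate}
\item[(d)] $\Omega\cap\sT=\emptyset$, $\Omega\not\subset\sS$, and $M$ is a manifold.
\end{enumerate}
\end{theorem}
\begin{proof}
The implication (a)$\Rightarrow$(b) holds because $\sT\subset\sS$. In finite dimensions, (b)$\Rightarrow$(d) follows from the properties of regular points noted in Section 2.

\noindent\underline{(b)$\Rightarrow$(c) and (d)$\Rightarrow$(c)}: In both cases $M$ is closed and there is $\lambda_0\in\Omega\setminus\sS$, which we take regular in case (b). Given $\mu\in\Omega$, choose a domain $\Omega'$ containing $\lambda_0$ and $\mu$ whose closure lies in $\Omega$. For a suitable window $W$, the domain $\Omega'$ satisfies the hypotheses of Lemma \ref{fin} or Lemma \ref{inf}, according to the dimension. Hence $\mu\notin\sN$.

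\noindent\underline{(c)$\Rightarrow$(a)}: By Proposition \ref{bdry}, $\Omega$ misses $\bd\sS$. Since $\Omega$ is connected and not contained in $\sS$, it misses $\sS$.

Let $\lambda\in\Omega\cap\Rh$. By Remark \ref{mob}, we may take $\lambda=0$. Since $0\notin\sS$, there are $\ell$ and a window $W$ such that $\|x-x'\|\le\ell\|y-y'\|$ on $M\cap W$. Since $0\notin\sN$, we may also assume, by (F2), that $F$ is metrically regular around each point of $M\cap W$. In the local setting, these two properties give strong metric regularity. In the global setting, the first property and the closedness of $M$ show that the range of $F$ is closed, and the second shows that it is open. So $F^{-1}$ is single-valued and Lipschitz on $\H$.
\end{proof}

\begin{corollary}\label{fill}
If $F$ is single-valued and Lipschitz on $\H$ (in the local setting, near $\bar x$, where $\bar p=(\bar x,F(\bar x))$), then $\C\setminus\sS$, $\C\setminus\sT$ and $\C\setminus\sN$ have the same unbounded component.
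\end{corollary}
\begin{proof}
The point $\infty$ is regular and lies in none of the three sets. By Theorem \ref{main}, a domain containing $\infty$ that misses one of them misses all three.
\end{proof}

The local form of Theorem \ref{main} concerns limits of slopes at $\bar p$. To obtain an inequality on a fixed neighborhood with no loss in the constants, as in \cite{G}, we need a mild condition on $\Omega$. Call a domain \emph{round} if it is a union of open discs of one fixed radius in the spherical metric. Half-planes are round, and so is every domain with $C^2$ boundary in $\Ch$.

\begin{theorem}\label{exact}
In the local setting, let $\Omega$ be a round domain that meets $\Rh$. The assertions of Theorem \ref{main} remain equivalent if, in the first condition of each, $\sS$, $\sT$ or $\sN$ is replaced by $\sS(W)$, $\sT(W)$ or $\sN(W)$ for some neighborhood $W$ of $\bar p$.
\end{theorem}
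\begin{proof}
The implications (a)$\Rightarrow$(b) and (b)$\Rightarrow$(d) hold as before. Lemmas \ref{fin} and \ref{inf}, applied to $\Omega$ itself, lead from (b) or (d) to (c).

Assume (c). By Theorem \ref{main}, $\Omega$ misses $\sS$ and every point of $\Omega\cap\Rh$ is regular. After decreasing their common radius, we may assume that each disc of the covering of $\Omega$ lies in $\{|z|<2\}$ or in its image under $1/z$. The discs of the first kind are Euclidean discs with radii bounded below, so their centers lie in a compact set $K\subset\Omega\cap\C$. Shrink $W$ to a ball in which $M$ is closed and for which $K\cap\sS(W)=\emptyset$. Lemma \ref{disc} applies to all these discs with the same $\theta$. It gives a single neighborhood $W'$ such that they all miss $\sS(W')$. The same argument for $F^{-1}$ handles the discs of the second kind.
\end{proof}

\begin{remark}
Take $\Omega=\{\Re z<\kappa\}$ in Theorem \ref{exact}. By the local Minty theorem \cite[Theorem 3.3]{KKMP}, assertion (a) says that $F-\kappa\Id$ is locally maximal monotone. The condition $\Omega\cap\sT(W)=\emptyset$ is the $\kappa$-lower-definiteness of $DF$ on $W$. Local maximal hypomonotonicity makes every sufficiently negative number regular. Strong metric regularity makes $0$ regular, and $0\in\Omega$ exactly when $\kappa>0$. This explains the two side conditions in \cite[Theorem 3.2]{G}, and why only the first remains in \cite[Corollary 3.7]{G}, where $\kappa$ is arbitrary. Assertion (c) contains the coderivative criterion \cite[Theorem 3.4]{MN}, since hypomonotonicity implies $\Omega\not\subset\sS$.
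\end{remark}

The following examples show the role of the hypotheses. The first two apply both globally and locally at the origin.

\begin{example}
For $F(x)=|x|$ on $\R$, we have $\sT=\{-1,1\}$ and $\sS=[-1,1]$. So Theorem \ref{main} is false in dimension one. For $F(x)=(|x_1|,x_2)$ on $\R^2$, the set $\sT$ is the unit circle and $0\in\sS$. By Proposition \ref{bdry}, $\sS$ is the closed unit disc. Thus holes of $\sT$ can be filled, and the condition $\Omega\not\subset\sS$ cannot be omitted from (d).
\end{example}

\begin{example}
On $\ell^2$, let $F(x)=(x_1/\sqrt2,|x_1|/\sqrt2,x_2,x_3,\dots)$. Its graph is closed and is bi-Lipschitz equivalent to $\ell^2$. All tangent slopes have modulus $1$, while the moduli of the secant slopes fill $[1/\sqrt2,1]$. The open unit disc misses $\sT$ and is not contained in $\sS$, but it meets $\sS$. So (d) does not extend to infinite dimensions.
\end{example}

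\begin{example}
Let $F(z)=e^z$ on a thin open rectangle around the segment $[-i\pi/2,i\pi/2]$ in $\C=\R^2$. The tangent slopes lie in a thin annular sector around the right half of the unit circle, and this sector has connected complement. The secant through $\pm i\pi/2$ has slope $2/\pi$, which lies outside the sector. So the whole space cannot be replaced by a convex set in Corollary \ref{fill}. A similar example is in \cite[Remark 15]{KO}.
\end{example}

\begin{example}\label{notround}
Roundness cannot be omitted from Theorem \ref{exact}. Smyth and Xavier \cite{SX} showed that, for some $n$, there is a noninjective polynomial map $G\colon\R^n\to\R^n$ whose Jacobians have no eigenvalue in $]-\infty,0]$. We may assume that $G(0)=G(a)=0$ with $a\ne0$. Choose $\tau_k>0$ smaller than every real eigenvalue of $G'(\xi)$ for $\|\xi\|\le k$. Then choose $\eta_k>0$ so that
\[
F_k(\xi)=\eta_k\big(G(k\xi)-k\tau_k\xi\big)
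\]
is $1/k$-Lipschitz on the unit ball. The mapping $F(x)=(F_k(x_k))_{k\geq1}$ is Lipschitz on the open unit ball of $\H=\ell^2(\R^n)$.

For each $t>0$, the matrices $F_k'(\xi)+t\Id$ have inverses bounded uniformly in $k$ and $\|\xi\|\le1$. Hence $]-\infty,0[\,\cup\{\infty\}$ lies in one component $\Omega$ of the complement of $\sT(\H\times\H)$, and (b) holds at the origin. However, the secant from $0$ to the vector with $a/k$ in the $k$-th block has slope $-k\eta_k\tau_k\in\Omega$. So $\Omega$ meets $\sS(W)$ for every neighborhood $W$.
\end{example}

\section{Characterization through Jacobians}

The preceding results use the graphical derivative at every point. We now show that, in finite dimensions, classical derivatives at almost every point are enough.

Let $n\ge2$, and let $F$ be a Lipschitz mapping into $\R^n$. It is defined on $\R^n$ in the global setting, and near $\bar x$ in the local setting, where $\bar p=(\bar x,F(\bar x))$. Let $E$ be any null set containing the points where $F$ is not differentiable. Denote by $\mathcal A$ the set of limits of sequences $F'(x_k)$ with $x_k\notin E$, and with $x_k\to\bar x$ in the local setting. Put
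\[
\sA=\bigcup_{A\in\mathcal A}\zeta(\gph A).
\]
This set is nonempty and compact, and $\sA\subset\sT\subset\sS\subset\C$.

Let $\mathcal G$ be the set of locally uniform limits of rescalings
\begin{equation}\label{resc}
F_k(\xi)=\frac{F(x_k+t_k\xi)-F(x_k)}{t_k},\qquad t_k>0,
\end{equation}
where $(x_k,t_k)\to(\bar x,0)$ in the local setting. By the Arzel\`a--Ascoli theorem and a diagonal argument, $\mathcal G$ is compact and stable under such rescalings. In particular, it contains every derivative $G'(x)$ of a member $G$. All secants of members of $\mathcal G$ have their slopes in $\sS$. Conversely, each point of $\sS$ is a slope of $(u,G(u))$ for some $G\in\mathcal G$ and some unit vector $u$.

A linear member of $\mathcal G$ need not belong to $\mathcal A$. The next lemma shows that certain extremal slopes of such a member nevertheless belong to $\sA$.

\begin{lemma}\label{exposed}
Let $A\in\mathcal G$ be linear and let $z_0=(u_0,Au_0)\ne0$. Let $Y\subset\R^n\times\R^n$ be a subspace of codimension $n-1$ containing $z_0$, and let $\Lambda$ be a linear functional with $\Lambda(z_0)=0$. Suppose that
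\begin{equation}\label{exp}
\Lambda(z)>0\quad\text{for all }z\in Y\setminus\R z_0\text{ near }z_0\text{ with }\zeta(z)\subset\sS .
\end{equation}
Then $\zeta(z_0)\subset\sA$.
\end{lemma}
\begin{proof}
We have $Y\cap\gph A=\R z_0$. Indeed, for any other $z$ in this intersection, \eqref{exp} would apply to both $z_0+\epsilon z$ and $z_0-\epsilon z$ for small $\epsilon>0$.

Suppose that the conclusion fails. By symmetry, $\zeta(z_0)\cap\sA=\emptyset$. Write $\angle z$ for the angle between $z$ and $z_0$. Fix $\omega\in\,]0,\pi/2[$ so small that vectors with $\angle z\le\omega$ have no slope in $\sA$ and, after scaling, lie in the neighborhood in \eqref{exp}. Take rescalings $F_k\to A$ as in \eqref{resc}, and let $E_k=(E-x_k)/t_k$. Put
\[
Z_k(\xi)=(\xi,F_k(\xi)),\qquad C=[0,u_0]+(\mathbb B\cap u_0^\perp).
\]
There is $\eta>0$ such that the following hold for all large $k$.
\begin{enumerate}
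\item[(i)] Every secant $z\in Y$ of $Z_k(C)$ with $\angle z=\omega$ satisfies $\Lambda(z)\ge\eta\|z\|$.
\item[(ii)] If $\xi\in C\setminus E_k$, every nonzero $z\in\gph F_k'(\xi)$ satisfies $\angle z>\omega$.
\end{enumerate}
Otherwise, a limit of normalized vectors would contradict \eqref{exp} or the choice of $\omega$.

\smallskip\noindent
\emph{\textbf{Claim}: There are positive $\epsilon_k\to0$ and, for each large $k$, an injective Lipschitz curve $\chi\colon[0,l]\to Z_k(C)$ with the following properties. Its secants lie in $Y$. It stays within $\epsilon_k$ of $[0,z_0]$, and its endpoints are within $\epsilon_k$ of $0$ and $z_0$, respectively. For a.e.\ $s$, we have $\chi'(s)\ne0$ and $\angle\chi'(s)>\omega$.}

\noindent\emph{Proof of Claim:} Let $\Pi$ be a linear map onto $\R^{n-1}$ with kernel $Y$. The map $\xi\mapsto\Pi(\xi,A\xi)$ vanishes at $u_0$ and is an isomorphism on $u_0^\perp$. So, for large $k$ and small $y$, the map $\Pi Z_k-y$ has no zero on the lateral boundary of $C$ and has degree $\pm1$ on the cross-sections. By the Leray--Schauder continuation principle \cite{LS}, its zero set in $C$ contains a continuum joining the two bases.

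By the coarea inequality \cite[2.10.25]{Fe}, for a.e.\ $y$ this zero set has finite length and meets $E_k$ in a set of length zero. Choose such values $y_k\to0$. A continuum of finite length is arcwise connected \cite[Lemma 3.12]{Fa}, so we obtain a rectifiable arc joining the bases. Parametrize it by arc length as $\xi(s)$, starting from the base through $0$, and put $\chi=Z_k\circ\xi$.

The secants of $\chi$ lie in $Y$ because $\Pi\chi=y_k$. The arcs approach the axis of $C$ because $\Pi(\xi,A\xi)\to0$ uniformly along them. Finally, $\xi(s)\notin E_k$ and $\|\xi'(s)\|=1$ for a.e.\ $s$, so (ii) applies. This proves the claim.

\smallskip
Fix a large $k$, and let $\Theta=(\|\Lambda\|+\eta)\operatorname{Lip}(\chi)$. Cover the exceptional parameters in the claim by a relatively open set $O\subset[0,l]$ with $\Theta|O|\le\epsilon_k$. Define
\[
h(s)=\Lambda(\chi(s)-\chi(0))-\eta\|\chi(s)-\chi(0)\|+\Theta\,|O\cap[0,s]| .
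\]
Since $h$ is continuous and $h(0)=0$, there is a largest $s_*$ with $h(s_*)\ge0$. As $\Lambda$ vanishes on $[0,z_0]$,
\[
\eta\|\chi(s_*)-\chi(0)\|\le(2\|\Lambda\|+1)\epsilon_k .
\]
For large $k$, the vector $\chi(l)-\chi(s_*)$ is therefore close to $z_0$. Hence $s_*<l$ and $\angle(\chi(l)-\chi(s_*))<\omega$.

For $s>s_*$, put $\Delta(s)=\chi(s)-\chi(s_*)$. By the triangle inequality,
\[
h(s)-h(s_*)\ge\Lambda(\Delta(s))-\eta\|\Delta(s)\|+\Theta\,|O\cap[s_*,s]| .
\]
If $s_*\in O$, the right side is nonnegative for $s$ near $s_*$. If $s_*\notin O$, then $\angle\Delta(s)>\omega$ for $s$ near $s_*$, while $\angle\Delta(l)<\omega$. So $\angle\Delta(s)=\omega$ for some $s>s_*$, and there the right side is nonnegative by (i). Both cases contradict the maximality of $s_*$.
\end{proof}

\begin{lemma}\label{hyp}
Let $\tau(\mu)=|1+\mu^2|/(1+|\mu|^2)$. If $i\notin\sS$, then $\min_{\sA}\tau=\min_{\sS}\tau$.
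\end{lemma}
\begin{proof}
Identify $(u,v)$ with $z=u+iv\in\C^n$. A direct computation gives $|Q(z)|=\tau(\mu)\|z\|^2$ for every finite $\mu\in\zeta(z)$. Let $c=\min_{\sS}\tau\in\,]0,1]$. Since $\tau\le1$, we may assume that $c<1$. Write $c=2K/(1+K^2)$ with $K>1$, and put
\[
\Phi(z)=|Q(z)|-c\|z\|^2 .
\]
Then $\Phi\ge0$ on all secants of members of $\mathcal G$. Moreover, the graph of some $G_0\in\mathcal G$ contains a nonzero point $-z_0$ with $\Phi(z_0)=0$.

Choose an orthonormal basis whose first two vectors span the real and imaginary parts of $z_0$. After choosing the sign of $e_2$ and the phases $\theta_1,\theta_2$, and rescaling $G_0$, we have $z_0=(1,K,0)$ in null coordinates. Put $\Lambda=\Re(K\alpha-\beta)$. Then
\begin{equation}\label{dphi}
\Lambda(z_0)=0,\qquad \Phi'(z_0)=\frac{2(K^2-1)}{K^2+1}\,\Lambda .
\end{equation}

\smallskip\noindent
\emph{\textbf{Claim 1}: If $\Phi(z)\ge0$, $\alpha>0$ and $|Q(z)|\le2|\alpha\beta|$, then $\Lambda(z)\ge0$, with equality only if $z=\alpha z_0$.}

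\noindent\emph{Proof of Claim 1:} We have $c(\alpha^2+|\beta|^2+\|\gamma\|^2)\le2\alpha|\beta|$. Hence $|\beta|\le K\alpha$, and equality forces $\gamma=0$.

\smallskip\noindent
\emph{\textbf{Claim 2}: Let $G_k\to G$ in $\mathcal G$. If $-kz_0\in\gph G_k$ for infinitely many $k$, then $\Lambda\ge0$ on $\gph G$. If $kz_0\in\gph G_k$ for infinitely many $k$, then $\Lambda\le0$ on $\gph G$.}

\noindent\emph{Proof of Claim 2:} Given $z\in\gph G$, take $z_k\in\gph G_k$ with $z_k\to z$. In the two cases we have $\Phi(z_0+z_k/k)\ge0$ and $\Phi(z_0-z_k/k)\ge0$, respectively. Now use \eqref{dphi}.

\smallskip\noindent
\emph{\textbf{Claim 3}: If $G\in\mathcal G$ and $\Lambda\ge0$ on $\gph G$, then $\gph G$ contains the ray $-\R_+z_0$.}

\noindent\emph{Proof of Claim 3:} Let $Z(\xi)=\xi+iG(\xi)$ and $\rho>0$. The homotopy $Z(\rho\sigma)-Z((t-1)\rho\sigma)$ consists of nonzero secants, so it stays in $\{Q\ne0\}$. It joins an odd map to $Z(\rho\sigma)$. By Lemma \ref{borsuk}, some $z=Z(\rho\sigma)$ has $\alpha<0$ and $|Q(z)|\le2|\alpha\beta|$. Since $\Lambda(-z)\le0$, Claim 1 applied to $-z$ shows that $z$ lies on the ray. As $\rho$ is arbitrary, the claim follows.

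\smallskip
Let $G_1$ be a subsequential limit of $kG_0(\cdot/k)$. By Claims 2 and 3, its graph contains $-\R_+z_0$. Translating along this ray and passing to a limit, we obtain $G_2\in\mathcal G$ whose graph contains $\R z_0$. By Claim 2, $\Lambda$ vanishes on $\gph G_2$. Let $A\in\mathcal G$ be the derivative of $G_2$ at a point of differentiability. Then $\Lambda$ vanishes on $\gph A$, and Claim 3 gives $z_0\in\gph A$.

The real subspace $Y=\{\Im\alpha=0,\ \Re\gamma=0\}$ has codimension $n-1$. For $z\in Y$ near $z_0$, we have $\alpha>0$ and $\|\gamma\|^2\le4\alpha\Re\beta$, so
\[
|Q(z)|=\big|2\alpha\beta-\|\gamma\|^2\big|\le2|\alpha\beta| .
\]
Thus Claim 1 yields \eqref{exp}. By Lemma \ref{exposed}, $\zeta(z_0)\subset\sA$, and hence $\min_{\sA}\tau=c$.
\end{proof}

\begin{theorem}\label{jac}
For a Lipschitz mapping in $\R^n$, $n\ge2$, and in either setting,
\[
\bd\sS\subset\sA\subset\sS .
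\]
Equivalently, $\sS$ is the union of $\sA$ and some bounded components of $\C\setminus\sA$.
\end{theorem}
\begin{proof}
Let $\mu\in\bd\sS$, and suppose first that $\mu$ is not real. Take nonreal numbers $a_k+ib_k\notin\sS$ converging to $\mu$. Lemma \ref{hyp}, applied to $(F-a_k\Id)/b_k$, gives $\nu_k\in\sA$ with
\[
\tau\Big(\frac{\nu_k-a_k}{b_k}\Big)\le\tau\Big(\frac{\mu-a_k}{b_k}\Big)\to0 .
\]
Since $\tau$ vanishes only at $\pm i$, every cluster point of $(\nu_k)$ is $\mu$ or $\bar\mu$. Hence $\mu\in\sA$.

Now let $\mu$ be real, and suppose that an open disc $D$ centered at $\mu$ misses $\sA$. By the first part, the two open half-discs miss $\bd\sS$. By symmetry, each contains a point outside $\sS$. Therefore $\sS\cap D\subset\R$.

Take $G\in\mathcal G$ and a unit vector $u_*$ with $G(u_*)=\mu u_*$. For $\xi$ near $u_*$, the slopes of $(\xi,G(\xi))$ lie in $\sS\cap D$. Thus $G(\xi)=\rho(\xi)\xi$, where $\rho(\xi)=\langle G(\xi),\xi\rangle/\|\xi\|^2\in D$. At such a point of differentiability, the matrix $A=G'(\xi)\in\mathcal G$ differs from $\rho(\xi)\Id$ by a matrix of rank at most one. Since $n\ge2$, $\rho(\xi)$ is an eigenvalue of $A$.

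After shifting $F$ and $D$, we may assume that this eigenvalue is $0\in D$, with unit eigenvector $e_1$. Complete $e_1$ to an orthonormal basis, and put
\[
z_0=(e_1,0),\qquad Y=\{(u,v):v_1=u_2,\ u_j=0\text{ for }j\geq3\},\qquad\Lambda(u,v)=v_2 .
\]
A vector of $Y$ near $z_0$ with slopes in $\sS$ satisfies $v=tu$ for a real $t$. Then $u_2=tu_1$ and $\Lambda=t^2u_1$, which is positive unless the vector lies in $\R z_0$. Lemma \ref{exposed} gives $0\in\sA\cap D$, a contradiction.
\end{proof}

As a first consequence, a large family of nonconvex differential inclusions can be integrated.

\begin{corollary}
Let $\Gamma\subset\C$ be compact with connected complement, and let $F\colon\R^n\to\R^n$ be Lipschitz, $n\ge2$. The following assertions are equivalent.
\begin{enumerate}
\item[(a)] $\zeta(\gph F'(x))\subset\Gamma$ for a.e.\ $x$.
\item[(b)] The scaled relative graph of $F$ is contained in $\Gamma$.
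\end{enumerate}
In particular, the set of Lipschitz mappings satisfying (a) is closed under pointwise convergence.
\end{corollary}
\begin{proof}
Under (a), choose $E$ so that $\sA\subset\Gamma$. The unbounded connected set $\C\setminus\Gamma$ then misses $\bd\sS$, and so it misses the bounded set $\sS$. The converse follows from $\sT\subset\sS$, and (b) is preserved by pointwise limits.
\end{proof}

The second consequence is a mean value theorem in which a single limiting Jacobian takes the place of a convex combination.

\begin{corollary}
Let $F\colon\R^n\to\R^n$ be Lipschitz, $n\ge2$, and let $u=x-x'\ne0$ and $v=F(x)-F(x')$. In the global setting, there are $A\in\mathcal A$ and a unit vector $e$ such that
\[
\langle Ae,e\rangle=\frac{\langle u,v\rangle}{\|u\|^2}\qquad\text{and}\qquad\|Ae\|\ge\frac{\|v\|}{\|u\|}.
\]
If $F=\nabla f$ and $m\le L$ are the extreme eigenvalues of this one matrix $A$, then
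\[
(m+L)\langle u,v\rangle\ge mL\|u\|^2+\|v\|^2 .
\]
\end{corollary}
\begin{proof}
The upward vertical ray from the upper slope of $(u,v)$ meets $\bd\sS\subset\sA$. This gives $A$ and $e$. If $F=\nabla f$, then $A$ is symmetric, and the last inequality follows from $\langle Ae-me,Le-Ae\rangle\ge0$.
\end{proof}

Finally, we return to set-valued mappings. The SC derivative $\mathcal SF(\bar p)$ of Gfrerer and Outrata \cite{GO} consists of the limits, as $p\to\bar p$ in $M$, of those tangent cones $\gph DF(p)$ that are $n$-dimensional subspaces.

\begin{corollary}
Let $F\colon\R^n\tto\R^n$, $n\ge2$, and suppose that some point of $\Rh$ is regular at $\bar p$. Then
\[
\bd\zeta(\gph D_*F(\bar p))\subset\bigcup_{L\in\mathcal SF(\bar p)}\zeta(L)\subset\zeta(\gph D_*F(\bar p)).
\]
This applies to every locally maximal hypomonotone mapping. In particular, it applies to sufficiently small $f$-attentive localizations of $\partial f$ when $f$ is prox-regular.
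\end{corollary}
\begin{proof}
By Remark \ref{mob}, we may assume that $\infty$ is regular, so that $F$ is locally a Lipschitz function. The middle set then lies between $\sA$ and $\sS$, and Theorem \ref{jac} applies. The localizations in the last assertion are locally maximal hypomonotone by \cite[Proposition 4.5]{G}.
\end{proof}

\section{Concluding Remarks}

The graphical derivative criterion for monotonicity is one instance of a general principle. In dimension at least two, a connected open region free of tangent slopes is free of secant slopes once it contains a regular point. For Lipschitz mappings in $\R^n$, the limiting Jacobians determine the closed scaled relative graph up to deciding which holes are filled, and testing one point of a hole decides this.

Two questions are left open. Example \ref{notround} is infinite-dimensional, and we do not know whether roundness is needed in Theorem \ref{exact} when $\H=\R^n$. We also do not know whether G\^ateaux derivatives outside a null set can replace graphical derivatives in Corollary \ref{fill} for separable infinite-dimensional spaces.

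\begin{thebibliography}{99}\small

\bibitem{CFS} T. Chaffey, F. Forni, R. Sepulchre, Graphical nonlinear system analysis, IEEE Trans. Automat. Control 68 (2023); arXiv:2107.11272.

\bibitem{CKFS} T. Chaffey, A. Kharitenko, F. Forni, R. Sepulchre, A homotopy theorem for incremental stability, arXiv:2412.01580.

\bibitem{CHN} N.H. Chieu, L.V. Hien, T.T.A. Nghia, Characterization of tilt stability via subgradient graphical derivative with applications to nonlinear programming, SIAM J. Optim. 28 (2018); arXiv:1705.09745.

\bibitem{CLSW} F.H. Clarke, Yu.S. Ledyaev, R.J. Stern, P.R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.

\bibitem{DR} A.L. Dontchev, R.T. Rockafellar, \emph{Implicit Functions and Solution Mappings}, 2nd ed., Springer, 2014.

\bibitem{Fa} K.J. Falconer, \emph{The Geometry of Fractal Sets}, Cambridge University Press, 1985.

\bibitem{Fe} H. Federer, \emph{Geometric Measure Theory}, Springer, 1969.

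\bibitem{G} J.G. Garrido, Characterization of strong local maximal monotonicity through graphical derivatives, arXiv:2503.18867.

\bibitem{Gf} H. Gfrerer, On second-order variational analysis of variational convexity of prox-regular functions, arXiv:2408.13795.

\bibitem{GO} H. Gfrerer, J.V. Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, J. Math. Anal. Appl. 508 (2022); arXiv:2106.00519.

\bibitem{KKMP} P.D. Khanh, V.V.H. Khoa, B.S. Mordukhovich, V.T. Phat, Local maximal monotonicity in variational analysis and optimization, arXiv:2308.14193.

\bibitem{KS} B. Kirchheim, L. Sz\'ekelyhidi, On the gradient set of Lipschitz maps, J. Reine Angew. Math. 625 (2008), 215--229.

\bibitem{KO} L.V. Kovalev, J. Onninen, On invertibility of Sobolev mappings, J. Reine Angew. Math. 656 (2011); arXiv:0812.2350.

\bibitem{LS} J. Leray, J. Schauder, Topologie et \'equations fonctionnelles, Ann. Sci. \'Ecole Norm. Sup. 51 (1934), 45--78.

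\bibitem{Mo} B.S. Mordukhovich, \emph{Variational Analysis and Generalized Differentiation I}, Springer, 2006.

\bibitem{MN} B.S. Mordukhovich, T.T.A. Nghia, Local monotonicity and full stability for parametric variational systems, SIAM J. Optim. 26 (2016), 1032--1059.

\bibitem{Ph} V.T. Phat, New characterizations of nonsmooth convex functions via generalized derivatives, arXiv:2603.24951.

\bibitem{PR} V.T. Phat, R.T. Rockafellar, Convexity characterizations of functions and sets via variational modulus of convexity, arXiv:2611.39392.

\bibitem{RHY} E.K. Ryu, R. Hannah, W. Yin, Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry, Math. Program. 194 (2022); arXiv:1902.09788.

\bibitem{SX} B. Smyth, F. Xavier, Injectivity of local diffeomorphisms from nearly spectral conditions, J. Differential Equations 130 (1996), 406--414.

\end{thebibliography}
\end{document}
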